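# The optimal order of semi-smooth Newton methods that reuse the generalized Hessian in least squares semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-smooth Newton method for the dual of a nondegenerate least squares semidefinite program has order 2. We determine how far this order can be raised if $J\ge1$ evaluations of the function, its gradient and a Hessian-vector product are allowed between consecutive generalized Hessians. For smooth problems, Shamanskii's method has order $2+J$. Here the optimal order is exactly $2+J/2$, provided that the number $m$ of free dual variables is at least $128(J+1)^3$. A randomized method attains every smaller order locally, with high probability, for all $m$. Randomization is necessary: for fixed $J$, the best deterministic order tends to 2 exponentially fast in $m$. The lower bounds apply to methods that access the problem only through these evaluations. They are worst-case bounds over all matrix sizes, with the constants of the quadratic convergence estimate held fixed.

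**Keywords** Semidefinite programs · Semi-smooth Newton · Hessian reuse · Order of convergence · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C22 · 90C60

## 1 Introduction

Denote by $\mathcal S^n$ the real symmetric matrices of order $n$, with the trace inner product, and by $\mathcal S^n_+$ the positive semidefinite ones. The least squares semidefinite program (LSSDP) with data $G,A_i\in\mathcal S^n$ and $b\in\mathbb R^m$ is

$$\begin{array}{ll}\min&\frac12\|X-G\|_F^2\\ \text{s.t.}&\langle A_i,X\rangle=b_i,\ i\in\mathcal E,\qquad \langle A_i,X\rangle\ge b_i,\ i\in\mathcal I,\qquad X\in\mathcal S^n_+.\end{array}\tag{1.1}$$

Its dual has been solved by BFGS [7], by projected gradients [3] and by Newton-type methods [5, 11]. Shen, Wang, Xue and Zhang [14] combine active-set identification with a rule that switches between cheap L-BFGS steps and expensive semi-smooth Newton steps. Under constraint nondegeneracy and strict complementarity of the linear inequalities, their final stage converges quadratically [14, Theorem 5.3]. That stage takes a new generalized Hessian at each iteration and makes no use of cheap steps.

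For smooth problems, cheap steps raise the order: one Hessian followed by $J$ chord steps gives order $2+J$ [13]. Global rates for such lazy schemes are studied in [4, 17], and lower bounds for second-order methods in [2, 8]. The dual of (1.1), however, need not be twice differentiable at its minimizer, and its Hessians at two points near the minimizer can differ by a fixed amount. Potra, Qi and Sun [10] treat secant methods for scalar and certain composite semi-smooth equations. The closest work we know is that of Alphonse, Dvurechensky and Sirotenko [1]. They prove superlinear convergence of a lazy semi-smooth Newton method under Dennis–Moré type conditions, which hold when the Hessian is continuous. Their higher-order estimates use a new Hessian at every step.

In this paper we show that, for large $m$, each cheap step is worth exactly one half of a unit of order in the worst case, and that only randomized methods can collect this gain (Theorem 2.1). Our algorithm approaches the minimizer along a random ray. Its analysis rests on a theorem of Heinävaara [6], from which we deduce that the dual Hessian has bounded variation, uniformly in $n$ and in the spectrum. The matching examples use this variation to hide a perturbation of size about $\sqrt\rho$ from any Hessian evaluated at distance about $\rho$ from the minimizer.

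Section 2 fixes the model and states the main theorem. The algorithm is given in Sect. 3 and analyzed in Sect. 4. Section 5 provides tools for constructing LSSDPs. The randomized and deterministic lower bounds are proved in Sects. 6 and 7, and Sect. 8 concludes.

## 2 The dual problem and the order of a method

### 2.1 The dual problem

After identification, the final stage of [14] minimizes the dual of an equality constrained LSSDP. We therefore take $\mathcal I=\emptyset$, so that $m$ counts the free dual variables. Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, and let $[\cdot]_+$ be the projection onto $\mathcal S^n_+$. Up to a constant, the dual objective is

$$f(y)=\tfrac12\|[G+\mathcal A^*(y)]_+\|_F^2-\langle b,y\rangle,\qquad y\in\mathbb R^m.\tag{2.1}$$

Its gradient $g$ is Lipschitz and semialgebraic, hence $C^1$ on an open set of full measure. Inequalities involving Hessians are understood almost everywhere, and $\mathbb B(y,r)$ is a closed Euclidean ball.

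Let $y^*$ minimize $f$ and put $X^*=[G+\mathcal A^*(y^*)]_+$. Constraint nondegeneracy means $\mathcal A(\operatorname{lin}T_{\mathcal S^n_+}(X^*))=\mathbb R^m$.

**Assumption 2.1** There are $L,M,\mu,R>0$ such that $\|\mathcal A^*(h)\|_F^2\le L\|h\|^2$ for all $h$ and, on $\mathbb B(y^*,R)$,

$$\nabla^2f(y)\succeq\mu I,\qquad\|\nabla^2f(y)(y-y^*)-g(y)\|\le M\|y-y^*\|^2.\tag{2.2}$$

Nondegeneracy implies this assumption, by [5, Lemma 4.3] and the strong semi-smoothness of $[\cdot]_+$ [15]. The inequalities (2.2) are the source of quadratic convergence [12]: a Newton step from $y$ has error at most $(M/\mu)\|y-y^*\|^2$.

Let $\mathcal P_m$ be the class of nondegenerate problems, with arbitrary $n$, that satisfy $\|y^*\|\le1$ and Assumption 2.1 with $L=2$, $M=1$, $\mu=\frac12$ and $R=\infty$.

### 2.2 Methods and their orders

An oracle fixes a constant $c_0$ and, for each $y$, an element $V(y)$ of Clarke's generalized Jacobian $\partial g(y)$. It answers two kinds of calls.

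- A *light call* at $(y,h)$ returns $f(y)+c_0$, $g(y)$ and $V(y)h$.
- A *full call* at $y$ returns $f(y)+c_0$, $g(y)$ and $V(y)$.

A *$J$-method* runs in cycles, each made of $J$ light calls followed by one full call. Every call may be any measurable function of all earlier answers and of a random seed. In particular, quasi-Newton updates with unlimited memory are allowed.

Let $y^T$ be the point of the $T$th full call. The method has *order* $\tau$ if there are $c>0$ and $T_0$ such that

$$\Pr\{\|y^T-y^*\|\le\exp(-c\tau^T)\}\ge\tfrac12$$

for all $T\ge T_0$, all problems in $\mathcal P_m$ and all oracles. Let $\tau_{\rm ran}(m,J)$ and $\tau_{\rm det}(m,J)$ be the suprema of the orders of randomized and of deterministic $J$-methods.

**Theorem 2.1** *Let $J\ge1$.*

(i) *For every $m$, $\tau_{\rm ran}(m,J)\ge2+J/2$.*

(ii) *If $m\ge128(J+1)^3$, then $\tau_{\rm ran}(m,J)=2+J/2$.*

(iii) *If $m\ge2(s+2)(J+1)$ for an integer $s\ge1$, then $2\le\tau_{\rm det}(m,J)\le2+(J+1)2^{1-s}$.*

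## 3 Algorithm

### 3.1 Two estimates for the gradient

The first estimate says that $g$ is almost homogeneous along rays from $y^*$.

**Lemma 3.1** *Under Assumption 2.1, if $\|x\|\le R$ and $0<\lambda\le1$, then*

$$\|g(y^*+\lambda x)-\lambda g(y^*+x)\|\le\lambda M\|x\|^2.$$

*Proof* For almost every $x$, (2.2) bounds the derivative of $t\mapsto g(y^*+tx)/t$ by $M\|x\|^2$ at almost every $t\in(0,1)$. Integrate over $[\lambda,1]$ and extend to all $x$ by continuity. □

The second estimate is special to functions of the form (2.1). We use [6, Theorem 1.4] for the function $t_+^2$. It states that for symmetric $A,B$ there is a positive measure $\nu$ on $\mathbb R^2$ with

$$\|[sA+tB]_+\|_F^2=\int(s\alpha+t\beta)_+^2\,d\nu(\alpha,\beta)\qquad\text{for all }s,t\in\mathbb R.\tag{3.1}$$

**Lemma 3.2** *Let $f$ have the form (2.1) with $\|\mathcal A^*\|^2\le L$. If $y$ is uniform in a ball of radius $r$, then for every fixed $h$,*

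$$\mathbb E\,\|g(y+h)-g(y)-\nabla^2f(y)h\|\le3Lm^{3/2}\|h\|^2/r.$$

*Proof* Taking $(s,t)=(0,\pm1)$ in (3.1) gives $\int\beta^2d\nu=\|B\|_F^2$. The second derivative of $t\mapsto\frac12\|[A+tB]_+\|_F^2$ is $\int\beta^2\mathbf 1_{\alpha+t\beta>0}\,d\nu$, so its total variation is at most $\|B\|_F^2$.

Thus, along any line with unit direction $u$, the second derivative of $f$ has variation at most $L$. The same holds for a mollification $\tilde f$. Integrating over parallel lines shows that the mean of $|D^3\tilde f[u,u,u]|$ over any ball of radius $r$ is at most $L\sqrt m/r$. By polarization, the mean of $|D^3\tilde f[u_1,u_2,u_3]|$ is at most $\frac92L\sqrt m/r$ for unit vectors $u_i$.

Taylor's formula with integral remainder, applied to the $m$ components of $\nabla\tilde f$, proves the bound for $\tilde f$. Dominated convergence gives it for $f$. □

### 3.2 Chord steps along a random ray

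Fix $\gamma\in(0,\frac12)$. An ordinary chord step evaluates $g$ at the best available approximation. We first move back a little toward the point where the Hessian was taken, so that both points lie almost on one ray from $y^*$.

**Algorithm 1** (one pass). Given an approximation $\hat y$ and an error bound $r$:

1. Put $r_j=r^{2-\gamma+j(1/2-\gamma)}$ for $0\le j\le J$.
2. Draw $y$ uniformly from $\mathbb B(\hat y,r)$ and make a full call. Set $V=V(y)$ and $\hat y_0=y-V^{-1}g(y)$.
3. For $j=0,\dots,J-1$, draw $\tilde y_j$ uniformly from $\mathbb B(\hat y_j,r_j)$ and set
$$\lambda_j=r_j/r^{3/2},\qquad z_j=\tilde y_j+\lambda_j(y-\tilde y_j),\qquad\hat y_{j+1}=z_j-V^{-1}g(z_j).$$
4. Return $(\hat y_J,r_J)$ as the input of the next pass.

A pass needs one Hessian, one factorization and $J$ further gradients.

## 4 Local convergence

**Theorem 4.1** *Let Assumption 2.1 hold and put $\tau=2+J/2-(J+1)\gamma$. There are $\bar r,C>0$, depending only on $m,J,\gamma,L,M,\mu,R$, with the following property. If $\|\hat y-y^*\|\le r\le\bar r$, then with probability at least $1-Cr^\gamma$ the error after $T$ passes is at most $r^{\tau^T}$ for every $T$.*

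*Proof* Consider one pass. Let $x=y-y^*$, so that $\|x\|\le2r$. Let $\Omega_j$ be the event that $\|\hat y_i-y^*\|\le r_i$ for all $i\le j$. By (2.2), $\|\hat y_0-y^*\|\le4Mr^2/\mu$. Hence for small $r$ the event $\Omega_0$ holds almost surely, and all $\lambda_j\le\frac12$.

Write $\lambda=\lambda_j$ and

$$z_j-y^*=\lambda(x+h),\qquad h=\frac{1-\lambda}{\lambda}(\tilde y_j-y^*).$$

On $\Omega_j$, given the past, $h$ is uniform in a ball of radius at least $\frac12r^{3/2}$ contained in $\mathbb B(0,2r^{3/2})$. Its density is therefore at most $4^m$ times the uniform density on the latter ball. Now

$$V(y^*-\hat y_{j+1})=[g(z_j)-\lambda g(y+h)]+\lambda[g(y+h)-g(y)-Vh]+\lambda[g(y)-Vx].$$

On $\Omega_j$, the first and third terms have norms at most $16\lambda Mr^2$ and $4\lambda Mr^2$, by Lemma 3.1 and (2.2). By the density bound and Lemma 3.2,

$$\mathbb E\big[\mathbf 1_{\Omega_j}\|g(y+h)-g(y)-Vh\|\big]\le4^m\cdot12Lm^{3/2}r^2.$$

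Consequently

$$\mathbb E[\mathbf 1_{\Omega_j}\|\hat y_{j+1}-y^*\|]\le C\lambda r^2=Cr^\gamma r_{j+1}.$$

By Markov's inequality the pass fails with probability at most $CJr^\gamma$. Since $r_J=r^\tau$ and $\tau>\frac32$, the failure probabilities of all passes sum to $O(r^\gamma)$. □

*Proof of Theorem 2.1(i)* On $\mathcal P_m$, the step $y\mapsto y-\frac12g(y)$ contracts the error by $\frac34$. A fixed number of such steps from $0$ gives $r\le\bar r$ and $Cr^\gamma\le\frac12$. Apply Theorem 4.1 and let $\gamma\to0$. □

The same start followed by Newton steps shows $\tau_{\rm det}\ge2$.

**Remark 4.1** Under the hypotheses of [14, Theorem 5.3], the reduced dual satisfies Assumption 2.1. All trial points of a successful pass lie within $2r$ of $y^*$, so the positive multipliers stay positive when $r$ is small. Theorem 4.1 thus applies to the final stage of [14]. The matrix $G+\mathcal A^*(y^*)$ may be singular.

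## 5 Construction of hard problems

From now on $C$ and $c$ are positive constants. They may depend on $m$, $J$ and the order under discussion, but not on radii or on the number of cycles.

### 5.1 Bumps generated by the semidefinite cone

For a symmetric matrix $Y$ put

$$\Sigma(Y)=\|[Y]_+\|_F^2-\tfrac12\|Y\|_F^2=\tfrac12\sum_i\lambda_i(Y)|\lambda_i(Y)|.$$

Let $\mathcal M$ consist of the functions $\psi=\Sigma(Y(\cdot))$ with $Y$ affine and of any size. The *mass* $|\psi|$ is the infimum of $\|Y'\|^2$ over all representations. Here $Y'$ is the linear part of $Y$, with the Euclidean-to-Frobenius operator norm.

Direct sums and the identity $a\Sigma(Y)=\Sigma(\operatorname{sgn}(a)|a|^{1/2}Y)$ show that $\mathcal M$ is a linear space on which the mass is a seminorm. For affine $S$ we have $|\psi\circ S|\le\|S'\|^2|\psi|$. Since $\nabla\Sigma(Y)=2[Y]_+-Y$ is nonexpansive, $\|\nabla^2\psi\|\le|\psi|$.

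A *profile* is a $C^1$ function $\Theta$ with $\Theta(r)=r^2$ for $r\le3$ and $\Theta(r)=0$ for $r\ge9$. For a monomial $q(z)$ of degree at most two, define

$$\beta_q=\Theta(\sqrt{Q+q})-\Theta(\sqrt Q),\qquad Q(z)=2+2\|z\|^2.\tag{5.1}$$

Extend $q\mapsto\beta_q$ linearly to quadratic polynomials, and let $\|q\|$ be the largest absolute coefficient of $q$. Monomials satisfy $|q(z)|\le Q(z)/2$, so

$$\beta_q(z)=q(z)\ \text{ if }\|z\|\le1,\qquad\beta_q(z)=0\ \text{ if }\|z\|\ge10.$$

**Lemma 5.1** *Fix a $C^\infty$ profile $\Theta_0$. For every $\delta>0$ there is a piecewise quadratic profile $\Theta$ with $\|\Theta''-\Theta_0''\|_\infty\le\delta$ for which $\beta_q\in\mathcal M$ and $|\beta_q|\le C\|q\|$. The constant does not depend on $\delta$.*

*Proof* We have $\Theta_0(r)=r^2-\int_3^9(r-s)_+^2\,d\nu(s)$ with $d\nu=-\frac12\Theta_0'''ds$. The moments of $\nu$ of orders $0,1,2$ are $1,0,0$.

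Split $[3,9]$ into short intervals. On each, replace $\nu$ by atoms at the end points and the midpoint having the same three moments. By Lagrange interpolation, this at most doubles the total variation. The result is a profile $\Theta(r)=r^2-\sum_i\nu_i(r-s_i)_+^2$, and $\Theta''\to\Theta_0''$ uniformly as the intervals shrink.

For $\xi\in\mathbb R^k$, the matrix

$$Y_s=sI+\begin{pmatrix}0&\xi^T\\\xi&0\end{pmatrix}$$

has eigenvalues $s\pm\|\xi\|$ and $s$. For $s>0$ this gives $\Sigma(Y_s)=\|\xi\|^2-(\|\xi\|-s)_+^2+\frac{k+1}2s^2$. Hence $\Theta(\|\xi\|)=\sum_i\nu_i\Sigma(Y_{s_i})$. Both square roots in (5.1) are norms of affine functions of $z$, which proves the claim. □

Our examples use these piecewise quadratic profiles. Their oracle takes $V(y)$ to be the limit of the averages of $\nabla^2f$ over shrinking balls around $y$. This limit lies in $\partial g(y)$ and is linear in $f$. It is given by the chain rule, with $\Theta''$ at a knot replaced by the mean of its one-sided values.

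### 5.2 Nested perturbations

Put

$$\mathcal R_p\psi(y)=\nabla^2\psi(y)(y-p)-\nabla\psi(y)+\nabla\psi(p).$$

We call $\psi\in\mathcal M$ a *$(p,\rho,\eta)$-perturbation* if it is a quadratic polynomial on $\mathbb B(p,\rho^2/4)$, if $|\psi|\le\eta$ and $\|\nabla\psi(p)\|\le\eta\rho^2$, and if

$$\|\mathcal R_p\psi(y)\|\le\eta\|y-p\|^2,\qquad\|\nabla^2\psi(y)-\nabla^2\psi(p)\|\le\eta\|y-p\|^2/\rho^2.\tag{5.2}$$

**Remark 5.1** Let $S$ be linear with $\|S\|\le2$, and let $\rho\le r\le1$. Suppose that $q$ is a quadratic form, or that $q$ is linear and $r=\rho$. Then $r^3\beta_q(S(y-p)/r)$ is a $(p,\rho,C\|q\|)$-perturbation. Indeed, it is quadratic on $\mathbb B(p,r/2)$ and has mass at most $Cr\|q\|$.

**Lemma 5.2** *Let $f_0=\frac12\|y\|^2$ and $f_t=f_{t-1}+\psi_t$ for $1\le t\le T$. Let $p_t$ minimize $f_{t-1}$, and let $\psi_t$ be a $(p_t,\rho_t,\eta_t)$-perturbation. Suppose that $\rho_1\le1$, $\rho_{t+1}\le\rho_t/2$ and $\sum\eta_t\le0.01$. Then:*

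(a) *$0.99I\preceq\nabla^2f_t\preceq1.01I$, the function $f_t$ is quadratic on $\mathbb B(p_t,\rho_t^2/4)$, and $\|p_i-p_t\|\le\rho_t^2/70$ for $i>t$;*

(b) *up to a constant, $f_T$ is the dual objective of a problem in $\mathcal P_m$.*

*Proof* The Hessian bounds follow from the masses. They give $\|p_{t+1}-p_t\|\le\rho_t^2/99$. Hence the balls $\mathbb B(p_t,\rho_t^2/4)$ are nested, and (a) follows.

Let $y^*=p_{T+1}$. In the $t$th ball, $\mathcal R_{y^*}\psi_t=0$. Outside it, $\|y-p_t\|\le1.1\|y-y^*\|$ and

$$\mathcal R_{y^*}\psi_t(y)=\mathcal R_{p_t}\psi_t(y)+(\nabla^2\psi_t(y)-\nabla^2\psi_t(p_t))(p_t-y^*).$$

So $\|\mathcal R_{y^*}\psi_t(y)\|\le2\eta_t\|y-y^*\|^2$. Summing over $t$ proves (2.2).

Write $f_T=\frac12\|y\|^2+\Sigma(Y(y))$ with $\|Y'\|^2\le\frac12$. Let $H=I-Y'^*Y'$ and $a(y)=\mathbf 1+H^{1/2}(y-y^*)$, where $\mathbf 1$ is the vector of ones. Define the data by

$$G+\mathcal A^*(y)=\operatorname{Diag}(a(y))\oplus\operatorname{Diag}(-a(y))\oplus\sqrt2\,Y(y).$$

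Then $\|\mathcal A^*(h)\|_F^2=2\|h\|^2$. The function $f_T-\frac12\|[G+\mathcal A^*(\cdot)]_+\|_F^2$ is affine, and this determines $b$.

The leading diagonal block of $X^*$ is $I_m$. The diagonal matrices supported in that block lie in $\operatorname{lin}T_{\mathcal S^n_+}(X^*)$, and $\mathcal A$ acts on them as the invertible matrix $H^{1/2}$. Hence the problem is nondegenerate. □

## 6 The lower bound for randomized methods

### 6.1 Masking the Hessian

The next lemma produces the exponent $\frac12$. It uses about $1/\theta$ wedges of angle $\theta$. A bounded total mass allows each wedge a Hessian of size $\theta$. At distance $r$, its remainder is then $\theta^2r$, which (2.2) permits down to $r=\theta^2$.

**Lemma 6.1** *Let $0<\rho\le\frac14$, $\theta=\sqrt\rho$ and $x=(u,v)\in\mathbb R^d\times\mathbb R^d$. There are at most $C\theta^{-1}\log(1/\rho)$ functions $\phi_i\in\mathcal M$, vanishing when $\|u\|\ge15\theta$ or $\|v\|\ge10\rho$, with the following properties.*

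(a) *For each $u$ with $\|u\|\le10\theta$, there are a hyperplane through $0$ in $\mathbb R^d$ and a linear map $\mathcal S^d\ni W\mapsto Z$ of norm at most $C$ such that $\sum_iZ_i\nabla^2_{uu}\phi_i(u,0)$ and $W$ agree as quadratic forms on that hyperplane.*

(b) *If all $|Z_i|\le1$, then $\theta\sum_iZ_i(\phi_i(u,0)-\phi_i(u,v))$ vanishes on $\mathbb B(0,\rho^2/2)$ and is a $(0,\rho,C\log(1/\rho))$-perturbation.*

*Proof* Fix a finite $0.01$-net of the unit sphere of $\mathbb R^d$. For each $e$ in the net, fix unit vectors $e'\perp e$ whose outer products form a basis of the symmetric matrices on $e^\perp$. Take all such pairs $e,e'$, all radii $r=1.01^k\rho^2\le10\theta$ with integer $k\ge0$, and all integers $l$ with $|l\theta|\le1$. With $a=e'-l\theta e$, define the *wedge function*

$$\phi(u,v)=(\theta r)^2\,\beta_{z_1^2/2}\Big(\frac{a^Tu}{\theta r},\ \frac{20(u-re)}r,\ \frac v\rho\Big).$$

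Add the *core functions* $\rho^4\beta_q(u/\rho^2,v/\rho)$, where $q$ runs over the monomials of degree two in $u$.

On the support of a wedge function, $\|u-re\|\le r/2$ and $|a^Tu|\le10\theta r$. The count and the support assertions follow. Moreover, for each $u$, at most $C$ of the functions $\phi_i(u,\cdot)$ are nonzero.

(a) If $\|u\|<\rho^2$, use the core functions. Otherwise choose $r,e$ with $\|u-re\|\le0.02r$. For each $e'$ choose $l$ with $|a^Tu|\le0.51\theta r$. The argument of $\beta$ then lies in the open unit ball, so the Hessian in $u$ is $aa^T$. Its restriction to $e^\perp$ is $e'e'^T$, and these matrices form a basis.

(b) Each function has the form $\omega^2\beta(Su-z_0,v/\rho)$, where $\|S\|\le C/\omega$ and $\|z_0\|\le20$. Here $\omega=\theta r\le10\rho$ for wedges and $\omega=\rho^2$ for core functions. Each therefore has mass at most $C$, which gives the mass bound.

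The difference $N=\phi(u,0)-\phi(u,v)$ vanishes on $\mathbb B(0,\rho^2/2)$ for every profile, and $\omega\le C\|x\|$ on its support. Changing the profile from $\Theta_0$ to $\Theta$ thus changes nothing on this ball, and changes the Hessian elsewhere by $O(\delta)$. Since $\delta$ may depend on $\rho$, it suffices to prove (5.2) for $\Theta_0$.

For that profile, $N=\omega^2F(Su-z_0,v/\rho)$ with $F$ from a fixed finite list. Each $F(z,\zeta)$ is smooth, is even in $\zeta$, vanishes if $\zeta=0$ or $\|z\|\ge10$, and is independent of $\zeta$ for $\|\zeta\|\ge10$. Hence

$$\|\nabla^2N\|\le C(\|v\|+\omega)^2/\rho^2\le C\|x\|^2/\rho^2.$$

Next, $\mathcal R_0N$ is the gradient of $x^T\nabla N-2N=\omega^2E(Su-z_0,v/\rho)$, where

$$E=(z+z_0)^T\nabla_zF+\zeta^T\nabla_\zeta F-2F$$

has the properties just listed for $F$. Therefore

$$\|\mathcal R_0N\|\le C\omega\min\{1,\|v\|^2/\rho^2\}+C\omega^2\|v\|/\rho^2.$$

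For core functions this is at most $C\|x\|^2$. For wedges, $\theta\omega=\rho r$ and $r\le2\|u\|$, so $\theta\|\mathcal R_0N\|\le Cr\|v\|\le C\|x\|^2$. The bounded overlap completes the proof. □

### 6.2 A product of Gaussian matrices

We next show that $J$ rounds of measurements cannot determine a product of $J+1$ random factors. The round-by-round argument follows the pattern of pointer chasing [9]. Random chains are also used for optimization lower bounds in [16].

Let $D$ be even, and let $\Xi=(w_0,B_1,\dots,B_J,Z)$ have independent standard Gaussian entries. Here $w_0\in\mathbb R^D$, $B_j\in\mathbb R^{D\times D}$, and $Z$ has any finite length. Put $w_j=B_jw_{j-1}$.

An observer applies linear maps to $\Xi$, each chosen on the basis of the earlier results. Stage 0 consists of finitely many maps that do not involve $w_0$. Each of the stages $1,\dots,J$ consists of one map.

**Lemma 6.2** *Suppose that for each $j\ge1$ the maps of stages $0,\dots,j$ determine a subspace $\mathcal L_j\subset\mathbb R^{D\times D}$ of codimension at most $D^2/8$ with the following property. For every $B'\in\mathcal L_j$ there is $Z'$ with $\|Z'\|\le K\|B'\|_F$ such that these maps annihilate the change of $(B_j,Z)$ by $(B',Z')$. Then every estimate $\hat w$ computed from the results satisfies*

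$$\Pr\{\|\hat w-w_J\|\le\varepsilon\}\le C\varepsilon^c\qquad(0<\varepsilon\le1),$$

*where $C,c>0$ depend only on $D,J,K$.*

*Proof* Let $\mathcal F_0$ be generated by stage 0. For $j\ge1$, let $\mathcal F_j$ be generated by stages $0,\dots,j$ together with $w_0,B_1,\dots,B_{j-1}$. By induction over the measurements, $\Xi$ given $\mathcal F_j$ is a standard Gaussian on a translate of their common kernel. So $w_j$ is conditionally Gaussian.

Put $k=D/2$, and let $\kappa_j^2$ be the $k$th largest eigenvalue of its conditional covariance. Then $\kappa_0=1$. We prove by induction that

$$\Pr\{\kappa_j\le\varepsilon\}\le C\varepsilon^c.\tag{6.1}$$

The subspace $\mathcal L_j$ is $\mathcal F_{j-1}$-measurable. Define $\Lambda(w):\mathcal L_j\to\mathbb R^D$ by $B'\mapsto B'w$. Its norm is at most $\|w\|$. With $\sigma_k$ denoting the $k$th largest singular value, the hypothesis gives

$$\kappa_j\ge(1+K^2)^{-1/2}\sigma_k(\Lambda(w_{j-1})).$$

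Let $e_1,\dots,e_k$ be leading orthonormal eigenvectors of the covariance of $w_{j-1}$ given $\mathcal F_{j-1}$. Then

$$\sum_i\|\Lambda(e_i)\|_F^2\ge kD-D^2/8.$$

So one of them, say $e$, has $\|\Lambda(e)\|_F^2\ge3D/4$. All singular values of $\Lambda(e)$ are at most 1, and therefore $\sigma_k(\Lambda(e))^2\ge\frac12$.

Compress $\Lambda(w)$ to the $k$ leading left and right singular vectors of $\Lambda(e)$, and let $P(w)$ be the determinant of the resulting matrix. Condition on $\mathcal F_{j-1}$ and on the component of $w_{j-1}$ orthogonal to $e$. Then $P(w_{j-1})$ is a polynomial of degree $k$ in $e^Tw_{j-1}$, whose leading coefficient has modulus at least $2^{-k/2}$.

This variable is Gaussian with standard deviation at least $\kappa_{j-1}$. Except with probability $k\delta$, it is at distance at least $\delta\kappa_{j-1}$ from all complex roots. In that case

$$\sigma_k(\Lambda(w_{j-1}))\ge2^{-k/2}(\delta\kappa_{j-1})^k/\|w_{j-1}\|^{k-1}.$$

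Except with probability $C\delta^c$, we also have $\kappa_{j-1}\ge\delta$ and $\|w_{j-1}\|\le1/\delta$. Then $\kappa_j\ge c\delta^{3k}$, which proves (6.1).

Finally, $\Pr\{\|\hat w-w_J\|\le\varepsilon\mid\mathcal F_J\}\le\varepsilon/\kappa_J$. Apply (6.1) with $\sqrt\varepsilon$. □

### 6.3 The hard distribution

Together with part (i), the following theorem proves Theorem 2.1(ii).

**Theorem 6.1** *Let $J\ge1$, $m\ge128(J+1)^3$ and $\tau>2+J/2$. There is $\rho_0\in(0,1)$ such that, for every randomized $J$-method and every $T\ge1$, some problem in $\mathcal P_m$ and some oracle satisfy*

$$\Pr\{\|y^T-y^*\|\ge\rho_0^{\tau^{T+1}}\}\ge\tfrac34.$$

*Proof* Put $D=64(J+1)^2$ and $d=(J+1)D$. We use two groups of $d$ variables. Any remaining variables enter only through $f_0$. Choose $\gamma>0$ with

$$(2J+4)\gamma\le\min\{1,\ \tau-2-J/2\},$$

and put $\rho_t=\rho_0^{\tau^t}$. Throughout, $\rho_0$ is sufficiently small, independently of $T$.

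*Step 1: the levels.* We construct $\psi_1,\dots,\psi_T$ as in Lemma 5.2. The two groups take turns: at level $t$ one is the *working group*, and at level $t+1$ the other is.

Inductively, $\nabla^2f_{t-1}(p_t)$ is block diagonal. Let $H$ be its working block. Let $u$ be $H^{1/2}$ times the working part of $y-p_t$, and let $v$ be the part of $y-p_t$ in the other group. Split $u=(u_0,\dots,u_J)$ into blocks of length $D$.

Write $\rho=\rho_t$, $\theta=\sqrt\rho$ and $\epsilon=\rho^{2\gamma}$. Draw a new independent vector $\Xi=(w_0,B_1,\dots,B_J,Z)$ and set

$$q(u)=\sum_{j=1}^Ju_j^TB_ju_{j-1},\qquad\ell(u)=w_0^Tu_0,$$

$$\psi_t^{\rm out}=\epsilon\Big[\theta^3\beta_q(u/\theta)+\theta\sum_iZ_i\phi_i(u,0)\Big],$$

$$\psi_t=\psi_t^{\rm out}+\epsilon\Big[\rho^3\beta_\ell(u/\rho,v/\rho)-\theta\sum_iZ_i\phi_i(u,v)\Big].$$

Let $\mathcal G_t$ be the event that all entries of $\Xi$ have modulus at most $\rho^{-\gamma}$. It fails with probability at most $C\rho$. If it fails, replace $\psi_t$ and $\psi_t^{\rm out}$ by zero.

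By Remark 5.1 and Lemma 6.1(b), $\psi_t$ is a $(p_t,\rho,C\rho^\gamma\log(1/\rho))$-perturbation. Thus Lemma 5.2 applies. The supports give

$$\psi_t=\psi_t^{\rm out}\ \text{ if }\|v\|\ge10\rho,\qquad\psi_t=0\ \text{ if }\|u\|\ge15\theta.\tag{6.2}$$

On $\mathcal G_t$ we have $\psi_t=\epsilon(\theta q(u)+\rho^2\ell(u))$ in $\mathbb B(p_t,\rho^2/4)$. So the Hessian stays block diagonal, and level $t$ changes neither the minimizer nor the Hessian block of the other group. In particular, *$\psi_{t+1}^{\rm out}$ does not depend on the vector $\Xi$ of level $t$.*

On $\mathcal G_t$, the $u$-coordinate of $p_{t+1}$ is

$$u^*=-\epsilon\rho^2(I+\epsilon\theta\nabla^2q)^{-1}(w_0,0,\dots,0).$$

The matrix $\nabla^2q$ is block tridiagonal, so the Neumann series yields

$$u_J^*=-\epsilon\rho^2(-\epsilon\theta)^J(w_J+\Delta),\qquad\|\Delta\|\le C\epsilon\theta\rho^{-(J+2)\gamma}\le\rho^\gamma.\tag{6.3}$$

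*Step 2: a simulated run.* Answer the calls of cycle $t$ from $f_t+\psi_{t+1}^{\rm out}$, with $\psi_{T+1}^{\rm out}=0$. Let $\Omega_t$ be the event that $\mathcal G_t$ holds and that every point of cycles $t-1$ and $t$ differs from $p_{t+1}$ by at least $30\rho_{t+1}$ in the working group of level $t$. Cycle 0 is empty. We claim that

$$\Pr(\Omega_t)\ge1-C\rho_t^c.\tag{6.4}$$

Condition on the seed and on the Gaussian vectors of all other levels. This fixes the cycles before $t-1$ and the function $\psi_{t+1}^{\rm out}$. Use the formulas of Step 1 at level $t$ even when $\mathcal G_t$ fails. This does not alter the run on $\mathcal G_t$, and it makes each answer in cycles $t-1$ and $t$ an affine function of $\Xi$.

Regard cycle $t-1$ as stage 0. It involves level $t$ only through $\psi_t^{\rm out}$, which does not contain $w_0$. Regard the light calls of cycle $t$ as stages $1,\dots,J$.

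Suppose that $B_j$ is changed by $B'$. At the full call of cycle $t-1$, the Hessian in $u$ changes by $\epsilon\theta W$, where $W$ is linear in $B'$ and $\|W\|\le C\|B'\|_F$. If $\|u\|>10\theta$ there, then $W=0$ and we take $Z'=0$. Otherwise Lemma 6.1(a) supplies $Z'$, linear in $B'$ and of norm at most $C\|B'\|_F$, that cancels this change on a hyperplane.

After this cancellation, the change in the full answer is described by at most $2d+1$ numbers. The change in each of the at most $2J$ light answers is described by $4d+1$ numbers. Requiring all of them to vanish defines a subspace $\mathcal L_j$ of codimension at most

$$(2J+1)(4d+1)\le8(J+1)^2D=D^2/8.$$

Thus Lemma 6.2 applies.

Each of the at most $2J+2$ points under consideration is computed from these measurements. Apply the lemma with $\varepsilon=2\rho^\gamma$ to its block $u_J$, divided by $-\epsilon\rho^2(-\epsilon\theta)^J$. By (6.3), except with probability $C\rho^c$, all these points satisfy

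$$\|u_J-u_J^*\|\ge\rho^{2+J/2+(2J+3)\gamma}\ge\rho^{\tau-\gamma}\ge40\rho_{t+1}.$$

This proves (6.4).

*Step 3: the simulated run is a true run.* All the events $\Omega_t$ hold together with probability at least $\frac34$. Assume that they do, and let $y$ be a point of cycle $t$. By $\Omega_t$ and (6.2), $\psi_{t+1}=\psi_{t+1}^{\rm out}$ near $y$ if $t<T$.

For $i\ge t+2$, let $t'\in\{t,t+1\}$ have the parity of $i$. By $\Omega_{t'}$ and Lemma 5.2(a), the working part of $y-p_i$ at level $i$ has norm at least $29\rho_{t'+1}\ge29\sqrt{\rho_i}$. By (6.2), $\psi_i=0$ near $y$.

Hence all answers are those of $f_T$. Its minimizer is $p_{T+1}$, and $\Omega_T$ gives $\|y^T-p_{T+1}\|\ge\rho_{T+1}$. By Fubini's theorem, some realization of $f_T$ has the asserted property. □

## 7 The lower bound for deterministic methods

Against a deterministic method, the Hessian has to be masked at only finitely many known points. A much larger perturbation can then be hidden. We combine this observation with the resisting oracle of Nemirovsky and Yudin [8]. The next theorem completes the proof of Theorem 2.1.

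**Theorem 7.1** *Let $J,s\ge1$ be integers, $m\ge2(s+2)(J+1)$ and $\tau=2+(J+1)2^{1-s}$. There is $\rho_0\in(0,1)$ such that, for every deterministic $J$-method and every $T\ge1$, some problem in $\mathcal P_m$ and some oracle satisfy $\|y^T-y^*\|\ge\rho_0^{\tau^{T+1}}$.*

*Proof* Put $\rho_t=\rho_0^{\tau^t}$ for $t\ge1-s$, with $\rho_0$ sufficiently small. We construct $\psi_t$ during cycle $t$ and maintain two properties. All answers given up to the end of cycle $t$ are those of $f_t$, and every point of cycle $t$ is at distance at least $20\rho_{t+1}$ from $p_{t+1}$. By Lemma 5.2(a), such a point is at distance at least $19\rho_{t+1}$ from all later minimizers.

In cycle $t$ write $\rho=\rho_t$ and $\theta=\rho_{t-s}$. Since $\theta\ge\rho^{2^{-s}}$,

$$\rho^2\theta^{2J+2}\ge\rho_{t+1}.\tag{7.1}$$

Let $H=\nabla^2f_{t-1}(p_t)$ and $x=H^{1/2}(y-p_t)$. When call number $j+1$ of the cycle arrives, $0\le j\le J$, choose a unit vector $a_j$. Take it orthogonal to $a_0,\dots,a_{j-1}$ and to the vectors $x$ and $H^{1/2}h$ of all calls so far in cycles $t-s,\dots,t$, including the present one. This imposes at most $(s+1)(2J+1)+J<m$ conditions.

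Use $z_j=a_j^Tx$ as the first coordinates of an orthonormal system, and set

$$\tilde\psi=\theta\Big[\rho^3\beta_{z_0}(x/\rho)+\theta^3\sum_{j=1}^J\beta_{z_{j-1}z_j}(x/\theta)\Big].$$

By Remark 5.1 this is a $(p_t,\rho,C\theta)$-perturbation. It vanishes near the points of the cycles before $t-s$. Its first term vanishes near the points of all earlier cycles.

Consider a point with $z_{j-1}=z_j=0$. By (5.1), the $j$th term of the sum has zero value and gradient there. Its Hessian in $x$ is a multiple of $a_{j-1}a_j^T+a_ja_{j-1}^T$. Thus $\tilde\psi$ changes no earlier light answer, and its contribution to light call $j+1$ of the present cycle depends only on $a_0,\dots,a_j$.

We can therefore answer that call from $f_{t-1}+\tilde\psi$. The one exception is a call made exactly at the point of an earlier full call, which we answer from $f_{t-1}$.

When the full call of cycle $t$ arrives, all $a_j$ are fixed, and we restore the earlier full answers. Let $\bar x$ be one of the at most $s$ distinct points of full calls in cycles $t-s,\dots,t-1$. There $z=(z_0,\dots,z_J)=0$, and $\tilde\psi$ has zero value and gradient. Its Hessian is that of a quadratic form $q(z)$ with $\|q\|\le C\theta^2$. Subtract

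$$\lambda^4\beta_q\big(z/\lambda^2,\ (x-\bar x)/\lambda\big).$$

This function equals $q(z)$ near $\bar x$, is supported in $\mathbb B(\bar x,10\lambda)$, and has mass at most $C\theta^2$. The linear part $S$ of the argument of $\beta_q$ satisfies $\|S\|=O(\lambda^{-2})$, and $\|Sx\|=O(\lambda^{-1})$ on the support. Hence the remainder

$$\lambda^4S^T(\nabla^2\beta_q\,Sx-\nabla\beta_q)$$

is $O(\lambda)$. As $\|\bar x\|\ge18\rho$, for small $\lambda$ the function is a $(p_t,\rho,C\theta)$-perturbation whose support contains no other point used so far.

Let $\psi_t$ be the result of these subtractions, and answer the full call from $f_t$. All answers are now those of $f_t$. Lemma 5.2 applies, because $C\sum_t\rho_{t-s}\le0.01$.

In $\mathbb B(p_t,\rho^2/4)$, up to a constant,

$$f_t=\tfrac12\|x\|^2+\theta\rho^2z_0+\theta^2\sum_{j=1}^Jz_{j-1}z_j.$$

By Cramer's rule and (7.1), its minimizer satisfies $|z_J|\ge\frac12\rho^2\theta^{2J+1}\ge30\rho_{t+1}$. Every point of cycle $t$ has $z_J=0$. This completes the induction, and $f_T$ is the required example. □

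## 8 Conclusion

We have measured what cheap steps can add to the quadratic convergence of the semi-smooth Newton stage for LSSDP. With $J$ light calls per generalized Hessian and $m\ge128(J+1)^3$, the best order that can be guaranteed from the constants in Assumption 2.1 is $2+J/2$. For fixed $J$ and large $m$, deterministic methods gain almost nothing, whatever quasi-Newton update they use.

In both lower bounds the matrix size grows with the number of cycles. They do not limit the asymptotic order on one fixed problem, nor methods that read the data or the eigenvectors directly. We have not optimized the threshold on $m$. The radius $\bar r$ in Theorem 4.1 depends on $m$, and the practical performance of Algorithm 1 has not been tested.
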